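# The Exact Dimension-Free Exponent of RKHS Weightings with Sign and ReLU Features

Claude

*Autonomous unpublished manuscript*

## Abstract

An RKHS weighting is a random feature model whose weight function $\alpha$ lies in a reproducing kernel Hilbert space. In the guarantees of Dubé, Marchand and LeBlanc, the sample size is measured against $\theta\|\alpha\|_{\mathcal H}$, while the number $T$ of features is measured against $\kappa\|\alpha\|_{\mathcal H}$. For their four sign and ReLU instantiations at a fixed bandwidth, $\kappa/\theta$ is exponential in the dimension. We determine how far $\kappa$ can be replaced by $\theta$ in these instantiations, for inputs on the unit sphere. For every target and data distribution, the expected approximation error is at most $C\theta\|\alpha\|_{\mathcal H}(\log(eT)/T)^{\omega/2}$, where $C$ is absolute and $\omega<1$ is an explicit ratio of elliptic integrals. For every fixed bandwidth, we prove a worst-case lower bound that matches up to logarithms whenever the dimension is large and $T$ is polynomial in it. Finally, sampling the features from a wider Gaussian restores the exponent $1/2$. We find the smallest variance that does so, and obtain a learning guarantee for convex Lipschitz losses in which neither $\kappa$ nor the dimension appears.

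## 1 Introduction

Random feature methods replace a kernel predictor by a linear predictor on $T$ sampled features. Much of their appeal comes from an approximation error of order $1/\sqrt T$ that does not depend on the dimension $n$ of the data (Rahimi & Recht, 2009).

Dubé et al. study a variant, called an **RKHS weighting**, of the form

$$\Lambda\alpha(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)],$$

where $\alpha$ belongs to an RKHS $\mathcal H$ with kernel $\mathcal K$. Their algorithms draw centers $w_1,\dots,w_T$ from $p$ and return a combination of the functions $\mathcal K(w_t,\cdot)$. For weight functions of norm at most $B$, the statistical error from $m$ examples is of order $\theta B/\sqrt m$. The error due to sampling the centers is controlled by a larger constant $\kappa$. With a Gaussian kernel of bandwidth $\gamma$, the sign base predictor and $p=\mathcal N(0,\sigma^2I)$, we have $\kappa/\theta\ge(1+2\sigma^2/\gamma^2)^{n/4}$.

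Dubé et al. keep the constants moderate by letting $\gamma^2$ grow linearly with $n$, and list this curse of dimensionality among the main limitations of the model. As Section 6.3 shows, that choice makes predictors with bounded $\theta\|\alpha\|_{\mathcal H}$ asymptotically affine. We therefore ask what can be guaranteed in terms of $\theta B$ alone, at any bandwidth.

Our contributions concern the four sign and ReLU instantiations on the unit sphere:

- We calculate the implicit kernel of the model, which Dubé et al. left as an unevaluated integral.
- We prove a dimension-free approximation rate of $\theta B\,T^{-\omega/2}$, up to a logarithm. For the Gaussian kernel with $\gamma=\sigma$, the exponent $\omega/2$ is about $0.371$.
- We prove that this exponent is optimal at every fixed bandwidth. The lower bound allows arbitrary coefficients, so it applies to every algorithm that uses the sampled centers.
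- We find the critical sampling variance at which the exponent becomes $1/2$. For the Gaussian kernel it is $\sigma^2+\gamma^2$.

Section 2 fixes notation and Section 3 discusses earlier work. Section 4 identifies the two kernels that govern the problem, and Section 5 gives the modified algorithm. Section 6 contains the guarantees, and Section 7 their limitations. The longer proofs are in the appendices.

## 2 Basic notions

### 2.1 RKHS weightings

We recall the following from Sections 4.2 and 4.5 of Dubé et al. Suppose that $\kappa^2:=\sup_x\mathbb E_{w\sim p}[\mathcal K(w,w)\phi(w,x)^2]$ is finite. Then $\Lambda\alpha(x)=\langle\alpha,\psi(x)\rangle_{\mathcal H}$ for some $\psi(x)\in\mathcal H$. The **implicit kernel** is

$$\mathcal K_{\mathcal X}(x,x'):=\langle\psi(x),\psi(x')\rangle_{\mathcal H}=\mathbb E_{u,w\sim p}[\mathcal K(u,w)\phi(u,x)\phi(w,x')],$$

and $\theta^2:=\sup_x\mathcal K_{\mathcal X}(x,x)$.

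Given centers $\mathcal U=(w_1,\dots,w_T)$, let $\mathcal H_{\mathcal U}$ be the span of the $\mathcal K(w_t,\cdot)$. For a distribution $D$ on the instances and $i\in\{1,2\}$, the **approximation error** is

$$\operatorname{err}_i(\alpha,D,\mathcal U):=\inf_{\alpha'\in\mathcal H_{\mathcal U}}\|\Lambda\alpha-\Lambda\alpha'\|_{L^i(D)}.$$

We write $\mathcal L_{\mathcal D}$ for the true risk under a distribution $\mathcal D$ on labeled examples, and $\mathcal L_{\mathcal S}$ for the empirical risk on $\mathcal S\sim\mathcal D^m$.

### 2.2 Dot-product kernels

Let $\chi$ be the sign or the ReLU. Define $k(z):=\mathbb E[\chi(G)\chi(G')]$, where $G,G'$ are standard Gaussians with correlation $z$. Respectively (Cho & Saul, 2009; Daniely et al., 2016),

$$k(z)=\tfrac2\pi\arcsin z,\qquad k(z)=\tfrac1{2\pi}\Big(\sqrt{1-z^2}+z\big(\tfrac\pi2+\arcsin z\big)\Big).$$

Let $J$ be the odd positive integers for the sign, and the even nonnegative integers for the ReLU. The formulas give the following facts.

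- We have $k(z)=\sum_jb_jz^j$ with $b_j\ge0$ and $\sum_jb_j\le1$. Moreover $b_j\ge c(j+1)^{-5/2}$ for $j\in J$, with $c>0$.
- The function $k$ is holomorphic on $\Omega:=\mathbb C\setminus\{z\in\mathbb R:|z|\ge1\}$.
- For the sign, $|k(z)|\le C|z|$ on $\Omega$, and $2t/\pi\le k(t)\le t$ on $[0,1]$.
- For the ReLU, $|k(z)|\le C\max(1,|z|^2)$ on $\Omega$, and $1/(2\pi)\le k(t)\le1/2$ on $[0,1]$.

For $t\in(0,1)$, put $k_t(z):=k(tz)/k(t)$. Let $\mathcal G_t$ be the RKHS on the sphere with kernel $k_t(\langle x,x'\rangle)$. It has the feature map

$$x\mapsto\Big(\sqrt{b_jt^j/k(t)}\;x^{\otimes j}\Big)_{j\ge0}.\tag{1}$$

The **energy** of a finite complex measure $\mu$ is

$$Q_t(\mu):=\iint k_t(\langle x,x'\rangle)\,d\mu(x)\,d\bar\mu(x')=\frac1{k(t)}\sum_jb_jt^j\Big\|\int x^{\otimes j}d\mu\Big\|^2.\tag{2}$$

Writing $\mu(f)=\int f\,d\mu$, we have $|\mu(f)|^2\le\|f\|_{\mathcal G_t}^2Q_t(\mu)$.

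### 2.3 Elliptic functions

Let $\operatorname{sn}$ be the Jacobi elliptic function of modulus $\beta\in(0,1)$, with quarter periods $\mathbf K$ and $\mathbf K'$. We use these classical facts (Whittaker & Watson, 1927, Chapter 22; Akhiezer, 1990).

**(J1)** In the strip $|\operatorname{Im}u|<\mathbf K'$, the function is holomorphic and $\operatorname{sn}(u+2\mathbf K)=-\operatorname{sn}u$. There, $\operatorname{sn}u\in[-1,1]$ exactly when $u$ is real. On $0<\operatorname{Im}u<\mathbf K'$, it is injective modulo $4\mathbf K$.

**(J2)** On the line $\operatorname{Im}u=\mathbf K'/2$, we have $|\operatorname{sn}u|=\beta^{-1/2}$. For $0\le y\le\mathbf K'/2$, the value $t=\operatorname{sn}(\mathbf K+iy)\ge1$ is determined by $y=\int_1^t[(x^2-1)(1-\beta^2x^2)]^{-1/2}dx$.

**(J3)** The numbers $X=\operatorname{sn}^2u$ and $X'=\operatorname{sn}^2(\mathbf K-u)$ satisfy $X+X'=1+\beta^2XX'$. Also,

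$$\operatorname{sn}(u+v)\operatorname{sn}(u-v)=\frac{\operatorname{sn}^2u-\operatorname{sn}^2v}{1-\beta^2\operatorname{sn}^2u\operatorname{sn}^2v}.$$

**(J4)** The function $S(y)=-\operatorname{sn}^2(iy)$ increases from $0$ to $1/\beta$ on $[0,\mathbf K'/2]$, and $(S')^2=4S(1+S)(1+\beta^2S)$.

## 3 Related work

### 3.1 Guarantees for RKHS weightings

Theorem 6.7 of Dubé et al. compares stochastic functional gradient descent to the ball of radius $B$ in $\mathcal H$, for a $\rho$-Lipschitz loss. For every regularization parameter, its right-hand side is at least $\rho\kappa B/\sqrt T$. Their Theorem 6.8 has a similar term for a smaller comparison class. At a fixed bandwidth, these bounds improve on the trivial one only after exponentially many features.

### 3.2 Misspecified random features

Bach (2017) and Rudi & Rosasco (2017) analyze random features through the integral operator of the feature kernel. Lanthaler & Nelsen (2023) and Wang (2026) obtain learning rates for targets outside the corresponding RKHS. These rates take a source condition as an assumption. Here the main task is to find the best source exponent that holds for all data distributions at once.

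Changing the sampling distribution is a known way to improve random features (Bach, 2017; Avron et al., 2017). Our distribution is explicit and independent of the data.

### 3.3 Ideas used in the proofs

The upper bound uses the two-constants principle for analytic continuation (see Trefethen, 2020), followed by a standard resolvent argument (cf. Smale & Zhou, 2003). The lower bound uses the observation that high-degree components of random features act as a ridge penalty (Ghorbani et al., 2021; Mei et al., 2022). It also tests approximations along a complex curve, as is done with extremal ellipses in polynomial approximation (Burns et al., 2015). Our curve is an elliptic curve in the normal form of Edwards (2007).

## 4 The two kernels of an RKHS weighting

### 4.1 Assumptions

**Assumption 1 (A1).** The instance space is the unit sphere of $\mathbb R^n$, $p=\mathcal N(0,\sigma^2I)$, and $\phi(w,x)=\chi(\langle w,x\rangle)$ with $\chi$ the sign or the ReLU. The kernel is one of the two in Table 1. These are the instantiations RWSign, RWRelu, RWExpSign and RWExpRelu.

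**Assumption 2 (A2).** The centers are independent with distribution $\mathcal N(0,s^2I)$, for some $s>0$. The algorithms of Dubé et al. use $s=\sigma$.

**Assumption 3 (A3).** The loss is nonnegative, convex and $\rho$-Lipschitz in the prediction, and $\mathcal L_{\mathcal D}(0)<\infty$.

With $r$ and $\zeta$ as in Table 1, define

$$q:=\frac{r^2s^2}{r^2s^2+\zeta^2},\qquad s_*^2:=\frac{\zeta^2}{r(1-r)}.$$

Then $q<r$ if and only if $s<s_*$. For both kernels, $\sigma<s_*$.

| | Gaussian kernel | Exponential kernel ($\sigma<\gamma$) |
|---|---|---|
| $\mathcal K(u,w)$ | $\exp(-\lVert u-w\rVert^2/2\gamma^2)$ | $\exp(\langle u,w\rangle/2\gamma^2)$ |
| $r$ | $\sigma^2/(\sigma^2+\gamma^2)$ | $\sigma^2/(2\gamma^2)$ |
| $\zeta^2$ | $(1-r)\sigma^2$ | $\sigma^2$ |
| $q$ when $s=\sigma$ | $r^2/(1-r+r^2)$ | $r^2/(1+r^2)$ |
| $s_*^2$ | $\sigma^2+\gamma^2$ | $\sigma^2/(r(1-r))$ |

Table 1: Parameters of the instantiations.

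### 4.2 The implicit kernel and the feature kernel

With $G$ a standard Gaussian, define

$$F(z):=k(q)^{-1/2}\,\mathbb E\,\chi\big(\sqrt q\,z+\sqrt{1-q}\,G\big),\qquad F_t(x):=F(\langle w_t/s,x\rangle).$$

**Lemma 4.1.** *Assume A1 and A2.*

1. *We have $\mathcal K_{\mathcal X}(x,x')=\theta^2k_r(\langle x,x'\rangle)$. Hence $\{\Lambda\alpha:\theta\|\alpha\|_{\mathcal H}\le1\}$ is the unit ball of $\mathcal G_r$.*
2. *We have $\Lambda\mathcal H_{\mathcal U}=\operatorname{span}(F_1,\dots,F_T)$ and $\mathbb E[F_t(x)F_t(x')]=k_q(\langle x,x'\rangle)$.*
3. *We have $|F(z)|\le3(1+|z|)$ for all real $z$.*

*Proof.* For both kernels,

$$\mathcal K(u,w)p(u)p(w)=(2\pi\sigma^2)^{-n}\exp\Big(-\frac{\|u\|^2-2r\langle u,w\rangle+\|w\|^2}{2\zeta^2}\Big).\tag{3}$$

This is $Z:=\big(\zeta^4/(\sigma^4(1-r^2))\big)^{n/2}$ times a Gaussian density. Under that density, $\langle u,x\rangle$ and $\langle w,x'\rangle$ have variance $\zeta^2/(1-r^2)$ and correlation $r\langle x,x'\rangle$. Since $\chi$ is positively homogeneous, the formula for $\mathcal K_{\mathcal X}$ follows, with

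$$\theta^2=Zk(r)\ \text{ for the sign},\qquad\theta^2=\frac{\zeta^2Zk(r)}{1-r^2}\ \text{ for the ReLU}.$$

Thus $\psi/\theta$ is a feature map for $\mathcal G_r$, which proves the first claim (Steinwart & Christmann, 2008, Theorem 4.21).

As a function of $w$, the expression (3) is proportional to the density of $\mathcal N(ru,\zeta^2I)$. Therefore $\Lambda\mathcal K(w_t,\cdot)$ is a positive multiple of $x\mapsto\mathbb E\,\chi(r\langle w_t,x\rangle+\zeta G)$, and hence of $F_t$. In $\mathbb E[F_t(x)F_t(x')]$, the two arguments of $\chi$ are standard Gaussians with correlation $q\langle x,x'\rangle$. This proves the second claim.

For the ReLU, $\sqrt{k(q)}\,|F(z)|\le1+|z|$ and $k(q)>1/9$. For the sign, $\sqrt{k(q)}\,|F(z)|\le\min\big(1,|z|\sqrt{2q/(\pi(1-q))}\big)$ and $k(q)\ge2q/\pi$. Use the second entry of the minimum when $q\le1/2$, and the first otherwise. $\square$

The targets therefore come from $\mathcal G_r$, while the sampled features represent $\mathcal G_q$. When $s=\sigma$ we have $q<r$, so the features are smoother than the functions they must approximate.

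## 5 Learning the model

Lemma 4.1 suggests choosing $s$ so that $q=r$, and penalizing the coefficients of the normalized features. The result is a random kitchen sinks fit with activation $F$. By the same lemma, its output is an exact RKHS weighting with $T$ centers.

---

**Algorithm 1** Fit with widened sampling

**input** Instantiation satisfying A1, sample $\mathcal S$, number of features $T$, $\lambda>0$

1. Sample $w_1,\dots,w_T\sim\mathcal N(0,s_*^2I)$.
2. Find $\hat{\mathbf a}\in\mathbb R^T$ minimizing $\mathcal L_{\mathcal S}\big(T^{-1/2}\sum_ta_tF_t\big)+\lambda\|\mathbf a\|_2^2$.

**output** $\hat f=T^{-1/2}\sum_t\hat a_tF_t\in\Lambda\mathcal H_{\mathcal U}$

---

## 6 Theoretical guarantees

### 6.1 The exact exponent

Set $\omega:=1$ if $q\ge r$. If $q<r$, set

$$\omega:=\frac{I(1/r)}{I(1/q)}\in(0,1),\qquad I(t):=\int_1^t\frac{dx}{\sqrt{(x^2-1)(1-q^4x^2)}}.\tag{4}$$

**Theorem 6.1 (Upper bound).** *Assume A1 and A2. There is an absolute constant $C$ such that, for all $n,\sigma,\gamma,s,T$, every distribution $D$ and every $\alpha\in\mathcal H$,*

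$$\sqrt{\mathbb E_{\mathcal U}\operatorname{err}_2(\alpha,D,\mathcal U)^2}\le C\,\theta\|\alpha\|_{\mathcal H}\Big(\frac{\log(eT)}T\Big)^{\omega/2}.$$

**Theorem 6.2 (Lower bound).** *Assume A1 and A2, and fix $\sigma,\gamma,s$ and $A>0$. There exist $c>0$ and $n_0$ such that, for every $n\ge n_0$, some distribution $D$ has the following property. For each $1\le T\le n^A$, there is a nonrandom $\alpha\in\mathcal H$ with $\theta\|\alpha\|_{\mathcal H}\le1$ such that, with probability at least $0.9$ over $\mathcal U$,*

$$\operatorname{err}_1(\alpha,D,\mathcal U)\ge\frac{c\,T^{-\omega/2}}{\log(eT)^{7/4}}.$$

*If $s\ge s_*$, the logarithm can be omitted.*

The proofs are in Appendices A.2 and A.3.

Since $\operatorname{err}_1\le\operatorname{err}_2$, the worst expected error over all dimensions, distributions and targets with $\theta\|\alpha\|_{\mathcal H}\le1$ is $T^{-\omega/2}$ up to logarithms, in both norms. The exponent equals $1/2$ exactly when $s\ge s_*$.

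With the absolute loss and labels $\Lambda\alpha(x)$, Theorem 6.2 bounds from below the excess risk of every predictor in $\Lambda\mathcal H_{\mathcal U}$. It thus applies to all three algorithms of Dubé et al., whatever the sample size and regularization.

For an example, take the Gaussian kernel with $s=\gamma=\sigma$. Then $r=1/2$, $q=1/3$ and $\omega\approx0.742$. Bringing the worst-case approximation error down to the statistical error $1/\sqrt m$ takes $m^{1/\omega}\approx m^{1.35}$ features, up to logarithms.

The exponent comes from the following inequality.

**Lemma 6.1.** *There is an absolute constant $C$ such that $Q_r(\mu)\le C\,Q_q(\mu)^\omega$ for every real measure $\mu$ on the sphere of total variation at most $1$.*

*Proof.* If $q\ge r$, then (2) and the bounds on $k$ give $Q_r(\mu)\le\pi Q_q(\mu)$. Suppose that $q<r$. The function

$$R(z):=\iint k(z\langle x,x'\rangle)\,d\mu(x)\,d\mu(x')$$

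is holomorphic on $\Omega$, because $t\Omega\subset\Omega$ for $t\in[-1,1]$. Its Taylor coefficients are nonnegative by (2).

Put $\tilde R(z)=R(z)/z$ for the sign, and $\tilde R(z)=R(z)/(1+\sqrt{1-z^2})^2$ for the ReLU. The square root has positive real part on $\Omega$, so $|1+\sqrt{1-z^2}|^2\ge\max(1,|z|^2)$. In both cases, Section 2.2 gives

$$|\tilde R|\le C\text{ on }\Omega,\qquad|\tilde R(z)|\le Q_q(\mu)\text{ for }|z|\le q,\qquad Q_r(\mu)\le8\pi\tilde R(r).$$

Take $\operatorname{sn}$ of modulus $q^2$. By (J1), the function $u\mapsto\tilde R(1/\operatorname{sn}u)$ is holomorphic and bounded by $C$ on $0<\operatorname{Im}u\le\mathbf K'/2$. By (J2), it is bounded by $Q_q(\mu)$ on the upper edge, whose height is $I(1/q)$. Its value at $u=\mathbf K+iI(1/r)$ is $\tilde R(r)$. The three-lines theorem gives $\tilde R(r)\le C^{1-\omega}Q_q(\mu)^\omega$. $\square$

### 6.2 Learning with widened sampling

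**Theorem 6.3.** *Assume A1 and A3, and let $B>0$. With $\lambda=\rho/(\theta B\sqrt m)$, the output of Algorithm 1 satisfies*

$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)-\inf_{\|\alpha\|_{\mathcal H}\le B}\mathcal L_{\mathcal D}(\Lambda\alpha)\le\rho\,\theta B\Big(\frac2{\sqrt m}+C\sqrt{\frac{\log(eT)}T}\Big),$$

*where $C$ is absolute and the expectation is over the sample and the centers.*

The proof is in Appendix A.4.

### 6.3 Comparison to other work

| Result | Centers | Dependence on $T$, ignoring logarithms |
|---|---|---|
| Dubé et al., Theorem 6.7 | $s=\sigma$ | at best $\kappa B\,T^{-1/2}$ |
| Theorems 6.1 and 6.2 | $s=\sigma$ | $\theta B\,T^{-\omega/2}$ with $\omega<1$, sharp |
| Theorems 6.2 and 6.3 | $s=s_*$ | $\theta B\,T^{-1/2}$, sharp |

Table 2: The cost of sampling the centers. Sharpness is in the worst case, at a fixed bandwidth.

The guarantees of Dubé et al. constrain the RKHS norm of the learned weight function. The next lemma shows why we had to drop that constraint.

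**Lemma 6.2.** *Consider RWSign with $s=\sigma$, and let $Z=(1+2\sigma^2/\gamma^2)^{-n/2}$. If $T^2Z\le1/40$, then with probability at least $0.9$, every $\alpha\in\mathcal H_{\mathcal U}$ satisfies $\|\Lambda\alpha\|_\infty\le30\,TZ\|\alpha\|_{\mathcal H}$.*

*Proof.* By (3), $\mathbb E_{u,w\sim p}\mathcal K(u,w)=Z$. By Markov's inequality, with probability at least $0.9$ we have both $\sum_{t\ne t'}\mathcal K(w_t,w_{t'})\le1/2$ and $\sum_t\mathbb E_w\mathcal K(w_t,w)\le20TZ$. Let $\alpha=\sum_ta_t\mathcal K(w_t,\cdot)$. The first bound gives $\|\alpha\|_{\mathcal H}^2\ge\|\mathbf a\|_2^2/2$. The second gives $\|\Lambda\alpha\|_\infty\le20TZ\|\mathbf a\|_2$. $\square$

A target of norm $B$ can take values as large as $\theta B=\sqrt{Zk(r)}\,B$. At a fixed bandwidth, reaching such values with polynomially many centers therefore requires a norm exponentially larger than $B$.

The alternative in Section 4.6 of Dubé et al. is to take $\gamma^2$ of order $n\sigma^2$, so that $r=\mathcal O(1/n)$. By (1), each function in the unit ball of $\mathcal G_r$ is then uniformly within $\big(\sum_{j\ge2}b_jr^j/k(r)\big)^{1/2}=\mathcal O(1/n)$ of an affine function. Theorems 6.1 and 6.3 need no such restriction on the bandwidth.

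## 7 Future and limitations

**Logarithmic factors.** Theorems 6.1 and 6.2 determine the power of $T$ but leave a power of $\log T$ open.

**Range of the lower bound.** Theorem 6.2 fixes the bandwidth, takes $T$ polynomial in $n$, and uses a distribution built for the purpose. It concerns the RKHS ball, not the smaller comparison class in Theorem 6.8 of Dubé et al. Particular distributions may allow faster rates.

**Other settings.** We do not treat decision stumps or the square loss, and we have not evaluated Algorithm 1 empirically.

## 8 Conclusion

For sign and ReLU RKHS weightings on the sphere, the exponential factor $\kappa/\theta$ can be removed from the approximation guarantee. With centers drawn from $p$ at a fixed bandwidth, the price is that the worst-case exponent falls from $1/2$ to $\omega/2$, with $\omega$ given by (4). Drawing the centers with variance $s_*^2$ recovers the exponent $1/2$, and no smaller variance does.

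## References

N. I. Akhiezer. *Elements of the Theory of Elliptic Functions*. AMS, 1990.

H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. *ICML*, 2017.

F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

D. Burns, N. Levenberg and S. Ma'u. Extremal functions for real convex bodies. *Arkiv för Matematik*, 2015.

Y. Cho and L. Saul. Kernel methods for deep learning. *NIPS*, 2009.

A. Daniely, R. Frostig and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NIPS*, 2016.

G. Dubé, M. Marchand and F. LeBlanc. Using RKHS weight functions in random feature models. *TMLR*. openreview.net/forum?id=BCNPJ3WRVI.

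H. M. Edwards. A normal form for elliptic curves. *Bulletin of the AMS*, 2007.

B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 2021.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

S. Lanthaler and N. Nelsen. Error bounds for learning with vector-valued random features. *NeurIPS*, 2023.

S. Mei, T. Misiakiewicz and A. Montanari. Generalization error of random feature and kernel methods: Hypercontractivity and kernel matrix concentration. *Applied and Computational Harmonic Analysis*, 2022.

A. Rahimi and B. Recht. Weighted sums of random kitchen sinks. *NIPS 21*, 2009.

A. Rudi and L. Rosasco. Generalization properties of learning with random features. *NIPS*, 2017.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

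S. Smale and D.-X. Zhou. Estimating the approximation error in learning theory. *Analysis and Applications*, 2003.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

L. N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT*, 2020.

C. Wang. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333, 2026.

E. T. Whittaker and G. N. Watson. *A Course of Modern Analysis*, 4th edition. Cambridge University Press, 1927.

## A Proofs

### A.1 A Monte Carlo lemma

**Lemma A.1.** *Assume A1 and A2. For every $D$ and $g\in\mathcal G_q$, there are coefficients $a_t$, depending on the centers, such that $\mathbb E\|\mathbf a\|_2^2\le\|g\|_{\mathcal G_q}^2$ and*

$$\mathbb E\Big\|g-T^{-1/2}\sum_ta_tF_t\Big\|_{L^2(D)}^2\le C\|g\|_{\mathcal G_q}^2\frac{\log(eT)}T,$$

*with $C$ absolute.*

*Proof.* Let $v\sim\mathcal N(0,I)$. By Lemma 4.1, $g=\mathbb E[b(v)F(\langle v,\cdot\rangle)]$ for some $b$ with $\mathbb E\,b(v)^2=\|g\|_{\mathcal G_q}^2$. The variable $V(v):=\|F(\langle v,\cdot\rangle)\|_{L^2(D)}^2$ is at most $18(1+\mathbb E_{x\sim D}\langle v,x\rangle^2)$. Jensen's inequality gives $\mathbb E\,e^{V/72}\le e^{1/4}\,\mathbb E\,e^{G^2/4}<2$.

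Set $V_0=144\log(eT)$. Since $V\le144e^{V/144}$, we have $\mathbb E[V\mathbf 1_{V>V_0}]\le288/T$. Take

$$a_t=T^{-1/2}\,b(w_t/s)\,\mathbf 1[V(w_t/s)\le V_0].$$

The approximation is an average of $T$ independent terms. Its variance is at most $V_0\|g\|_{\mathcal G_q}^2/T$. By Cauchy–Schwarz, its squared bias is at most $\|g\|_{\mathcal G_q}^2\,\mathbb E[V\mathbf 1_{V>V_0}]$. $\square$

### A.2 Proof of Theorem 6.1

By Lemma 4.1 and scaling, we may assume that $f=\Lambda\alpha$ has $\|f\|_{\mathcal G_r}\le1$. Let $\varepsilon=\log(eT)/T$, and let $L$ be the integral operator of $k_q(\langle x,x'\rangle)$ on $L^2(D)$. Define

$$h=(L+\varepsilon)^{-1}f,\qquad g=Lh\in\mathcal G_q,\qquad d\mu=h\,dD.$$

Then $f-g=\varepsilon h$ in $L^2(D)$ and $\|g\|_{\mathcal G_q}^2=Q_q(\mu)$. Moreover,

$$\mu(f)=\|g\|_{\mathcal G_q}^2+\varepsilon\|h\|_{L^2(D)}^2.$$

The total variation of $\mu$ is at most $\|h\|_{L^2(D)}$. Lemma 6.1 therefore gives

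$$\mu(f)^2\le Q_r(\mu)\le C\|g\|_{\mathcal G_q}^{2\omega}\|h\|_{L^2(D)}^{2-2\omega}\le C\mu(f)\,\varepsilon^{\omega-1}.$$

It follows that $\|f-g\|_{L^2(D)}^2+\varepsilon\|g\|_{\mathcal G_q}^2=\varepsilon\mu(f)\le C\varepsilon^\omega$. Lemma A.1 applied to $g$, together with the triangle inequality, finishes the proof. $\square$

### A.3 Proof of Theorem 6.2

In this section, the positive constants $c,C$ may depend on $\chi,q,r,A$, but not on $n$, $T$ or the frequency $N$ below.

The hard distribution is $D=(D_0+D_1)/2$. Accuracy on $D_1$ will force the coefficients to be small. On $D_0$, we exhibit a linear functional that is much larger on the target than on the features.

#### A.3.1 Forcing small coefficients

Fix $j\in J$ with $j>4A$. Among the last $n-2$ coordinates, choose $j$ disjoint blocks of size $d=\lfloor(n-2)/j\rfloor$. Let $D_1$ be the distribution of $j^{-1/2}\sum_{l=1}^j\epsilon_le_{i_l}$, where $i_l$ is uniform in block $l$ and $\epsilon_l$ is a uniform sign, all independent.

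**Lemma A.2.** *Let $n$ be large and $T\le n^A$. With probability at least $0.95$, all $\mathbf a\in\mathbb R^T$ and $a_0\in\mathbb R$ satisfy*

$$\Big\|a_0-\sum_{t=1}^Ta_tF_t\Big\|_{L^1(D_1)}\ge c\|\mathbf a\|_2.$$

*Proof.* For $\xi\in\mathbb R^j$, define

$$\Psi(\xi):=\mathbb E_\epsilon\Big[\epsilon_1\cdots\epsilon_j\,F\Big(j^{-1/2}\sum_l\epsilon_l\xi_l\Big)\Big].$$

This function is odd in each variable, and has finite moments of all orders when $\xi\sim\mathcal N(0,I)$. Gaussian integration by parts gives $\mathbb E[\Psi(\xi)\xi_1\cdots\xi_j]=j^{-j/2}\,\mathbb EF^{(j)}(G)$. By the Hermite expansion of $F$ and Lemma 4.1, $(\mathbb EF^{(j)}(G))^2/j!$ is the $j$-th Taylor coefficient of $k_q$, which is positive. Hence $\mathbb E\Psi^2>0$.

For $\mathbf i=(i_1,\dots,i_j)$, put $W_t(\mathbf i)=\Psi(w_{t,i_1}/s,\dots,w_{t,i_j}/s)$. Write $\hat{\mathbb E}$ for the average over the $d^j$ values of $\mathbf i$, and let $W=\sum_ta_tW_t$. Testing against $\epsilon_1\cdots\epsilon_j$ shows that the norm in the statement is at least $\hat{\mathbb E}|W|$. We bound this through the second and fourth moments.

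*Paired terms.* As in Hoeffding (1963), partition the values of $\mathbf i$ into $d^{j-1}$ cyclic diagonals. Along each diagonal, the $d$ variables $W_t(\mathbf i)$ are independent. By the Minkowski and Marcinkiewicz–Zygmund inequalities, $\hat{\mathbb E}W_t^2$ and $\hat{\mathbb E}W_t^4$ have central moments of order $2j$ at most $Cd^{-j}$. Outside an event of probability $CTd^{-j}=o(1)$, we thus have, for all $t$,

$$\hat{\mathbb E}W_t^2\ge\tfrac12\mathbb E\Psi^2,\qquad\hat{\mathbb E}W_t^4\le2\,\mathbb E\Psi^4.$$

*Unpaired terms.* Let $\Pi$ be a product of two or four of the $W_t$ in which some index $t$ occurs an odd number of times. If $\mathbf i\ne\mathbf i'$, choose a coordinate $i$ used by $\mathbf i$ but not by $\mathbf i'$. Changing the sign of $w_{t,i}$ negates $\Pi(\mathbf i)$ and preserves $\Pi(\mathbf i')$. These variables are therefore orthogonal, and $\mathbb E(\hat{\mathbb E}\Pi)^2\le Cd^{-j}$. There are at most $2T^4$ such ordered products, and $T^4d^{-j}=o(1)$. With probability $1-o(1)$, we obtain

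$$\Big(\sum_\Pi(\hat{\mathbb E}\Pi)^2\Big)^{1/2}\le\tfrac14\mathbb E\Psi^2.$$

On these events, let $\|\mathbf a\|_2=1$. Expand the powers of $W$ and apply Cauchy–Schwarz to the unpaired terms. This gives

$$\hat{\mathbb E}W^2\ge\tfrac14\mathbb E\Psi^2,\qquad\hat{\mathbb E}W^4\le6\,\mathbb E\Psi^4+\tfrac14\mathbb E\Psi^2.$$

Hölder's inequality yields $\hat{\mathbb E}|W|\ge(\hat{\mathbb E}W^2)^{3/2}(\hat{\mathbb E}W^4)^{-1/2}\ge c$. $\square$

**Lemma A.3.** *Let $n$ be large and $T\le n^A$. Let $D_0$ be any distribution, let $\mu$ have a density of modulus at most $1$ with respect to $D_0$, and let $f\in\mathcal G_r$ depend only on $(x_1,x_2)$. With probability at least $0.9$,*

$$\inf_{g\in\Lambda\mathcal H_{\mathcal U}}\|f-g\|_{L^1(D)}\ge\frac{c\,|\mu(f)|}{1+\sqrt{TQ_q(\mu)}}.$$

*Proof.* Lemma 4.1 gives $\mathbb E|\mu(F_t)|^2=Q_q(\mu)$. With probability at least $0.9$, the conclusion of Lemma A.2 holds and $\sum_t|\mu(F_t)|^2\le20TQ_q(\mu)$.

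Let $g=\sum_ta_tF_t$ and $\Delta=\|f-g\|_{L^1(D)}$. Since $f$ is constant on the support of $D_1$, Lemma A.2 gives $\|\mathbf a\|_2\le C\Delta$. Therefore

$$|\mu(f)|\le|\mu(f-g)|+|\mu(g)|\le2\Delta+C\Delta\sqrt{20TQ_q(\mu)}.\qquad\square$$

If $s\ge s_*$, take $D_0=\mu=\delta_{e_1}$ and $f(x)=k_r(x_1)$. Then $\|f\|_{\mathcal G_r}=\mu(f)=Q_q(\mu)=1$, and Lemmas 4.1 and A.3 prove the theorem. From now on, assume that $q<r$.

#### A.3.2 The extremal curve

On $\mathbb C^2$, we write $\|\cdot\|$ for the Hermitian norm and $z\cdot z'=z_1z_1'+z_2z_2'$ for the bilinear product. The next lemma is proved in Appendix B.

**Lemma A.4.** *There exist $Y>0$ and a map $\Phi$ into $\mathbb C^2$, holomorphic on a neighborhood of the strip $|\operatorname{Im}\tau|\le Y$, with the following properties.*

1. *The map is real on the real axis, satisfies $\Phi(\tau+\pi)=-\Phi(\tau)$, and is injective modulo $2\pi$ on $0<\operatorname{Im}\tau\le Y$.*
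2. *For $0\le y\le Y$, we have $\max_{x\in\mathbb R}\|\Phi(x\pm iy)\|^2=\|\Phi(iy)\|^2=M(y)$, where $I(M(y))=(y/Y)I(1/q)$.*

In particular, $M(0)=1$, $M(\omega Y)=1/r$, $M(Y)=1/q$, and $M'>0$ on $(0,Y)$. The three-lines theorem also gives $M(y)\le q^{-y/Y}$.

Let $\tau$ be uniform on $[0,2\pi]$, and let $\eta$ be independent and uniform on $\{\pm(n-2)^{-1/2}\}^{n-2}$. Define $D_0$ as the distribution of the unit vector

$$x=\Big(\Phi(\tau),\ \sqrt{1-\Phi(\tau)\cdot\Phi(\tau)}\;\eta\Big).$$

For an integer $N\ge1$, define $\mu_N(g):=\mathbb E[e^{iN\tau}g(x)]$. Its density with respect to $D_0$ has modulus at most $1$. We first show that $\mu_N$ is small on the features.

**Lemma A.5.** *We have $Q_q(\mu_N)\le Ce^{-2NY}+2e^{-cn/N^2}$.*

*Proof.* Let $(\tau',\eta')$ be an independent copy of $(\tau,\eta)$, and put $\xi=\langle\eta,\eta'\rangle$. Since $\xi$ is symmetric,

$$Q_q(\mu_N)=\mathbb E\Big[e^{iN(\tau-\tau')}\,\frac{k_q(z_1+z_2)+k_q(z_1-z_2)}2\Big],\tag{5}$$

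where

$$z_1=\Phi(\tau)\cdot\Phi(\tau'),\qquad z_2^2=\xi^2\big(1-\Phi(\tau)\cdot\Phi(\tau)\big)\big(1-\Phi(\tau')\cdot\Phi(\tau')\big).$$

By Hoeffding's inequality, the event $|\xi|>(1-q)/(2N)$ contributes at most $2e^{-cn/N^2}$.

Fix $\xi$ outside this event. The fraction in (5) is a power series in $z_1$ and $z_2^2$. Where $|z_1|+|z_2|\le1/q$, it converges uniformly and is bounded by $1/k(q)$. If $|\operatorname{Im}\tau|$ and $|\operatorname{Im}\tau'|$ are at most $Y(1-1/N)$, then

$$q|z_1|\le q^{1/N}\le1-\frac{1-q}N,\qquad q|z_2|\le(1+q)|\xi|\le\frac{1-q}N.$$

The integrand is therefore holomorphic, bounded and periodic in these strips. Shift the $\tau$ contour up and the $\tau'$ contour down, each by $Y(1-1/N)$. The conditional expectation then has modulus at most $e^{-2(N-1)Y}/k(q)$. $\square$

We next construct a target whose continuation along the curve has a pole just above height $\omega Y$.

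**Lemma A.6.** *There is $N_0$, independent of $n$, with the following property. For every $N\in J$ with $N\ge N_0$, some real function $f$ of $(x_1,x_2)$ satisfies*

$$\|f\|_{\mathcal G_r}\le1,\qquad|\mu_N(f)|\ge cN^{-7/4}e^{-N\omega Y}.$$

*Proof.* Let $y_0=\omega Y$. For $y\in(0,Y)$, define

$$z_y=\overline{\Phi(iy)}/M(y),\qquad h_y(\tau)=z_y\cdot\Phi(\tau).$$

Then $h_y(iy)=1$ and $h_y(\tau+\pi)=-h_y(\tau)$. Moreover $\operatorname{Re}(ih_y'(iy))=M'(y)/(2M(y))>0$. Thus $1-h_y^2$ has simple zeros at $iy+\pi\mathbb Z$.

*There are no other zeros below or near this height.* Suppose that $h_{y_0}(\tau)=\pm1$ with $0\le\operatorname{Im}\tau\le y_0$. Lemma A.4 gives

$$1\le\|z_{y_0}\|\,\|\Phi(\tau)\|\le\sqrt{M(\operatorname{Im}\tau)/M(y_0)}\le1.$$

Equality forces $\operatorname{Im}\tau=y_0$ and $\Phi(\tau)=\pm\Phi(iy_0)$. By injectivity, $\tau\in iy_0+\pi\mathbb Z$.

Zeros are isolated and $h_{y_0}$ is periodic. So there is $y_1\in(y_0,Y)$ such that $1-h_{y_0}^2$ has no further zeros in $0\le\operatorname{Im}\tau\le y_1$. For $y$ close to $y_0$, Rouché's theorem shows that the zeros of $1-h_y^2$ in this strip are exactly $iy+\pi\mathbb Z$. By continuity, also $|1-h_y^2|\ge c$ on $\operatorname{Im}\tau=y_1$.

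*The target.* Take $y=y_0+1/N$ with $N$ large, and define

$$f_0(x)=\sum_{l\in J}\big(z_y\cdot(x_1,x_2)\big)^l.$$

We have $\|z_y\|^2=1/M(y)$ and $rM(y)\ge1+c/N$. By the feature map (1), the real and imaginary parts of $f_0$ each have squared $\mathcal G_r$ norm at most

$$\sum_{l\in J}\frac{k(r)}{b_l\,(rM(y))^l}\le C\sum_{l\ge0}(l+1)^{5/2}(1+c/N)^{-l}\le CN^{7/2}.\tag{6}$$

*The value of the functional.* With $l_0=\min J$,

$$\mu_N(f_0)=\frac1{2\pi}\int_{-\pi/2}^{3\pi/2}e^{iN\tau}\frac{h_y(\tau)^{l_0}}{1-h_y(\tau)^2}\,d\tau.$$

Because $N\in J$, the integrand has period $\pi$, so its residues at $iy$ and $iy+\pi$ are equal. Shifting the contour to height $y_1$ gives

$$\mu_N(f_0)=-\frac{i\,e^{-Ny}}{h_y'(iy)}+\mathcal O(e^{-Ny_1}).$$

Since $|h_y'(iy)|\le C$, we obtain $|\mu_N(f_0)|\ge ce^{-Ny_0}$ for large $N$. Either the real or the imaginary part of $f_0$ achieves at least half of this value. Normalize that part using (6). $\square$

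#### A.3.3 Conclusion of the proof

Let $N$ be the smallest element of $J$ with $N\ge\max\big(N_0,(\log T)/(2Y)\big)$. Then

$$N\le C\log(eT),\qquad e^{-2NY}\le1/T,\qquad e^{-N\omega Y}\ge cT^{-\omega/2}.$$

Since $T\le n^A$, we also have $e^{-cn/N^2}\le1/T$ for large $n$. Lemma A.5 thus gives $TQ_q(\mu_N)\le C$.

Let $f$ be the function of Lemma A.6. By Lemma 4.1, $f=\Lambda\alpha$ with $\theta\|\alpha\|_{\mathcal H}\le1$. By Lemma A.3, with probability at least $0.9$,

$$\operatorname{err}_1(\alpha,D,\mathcal U)\ge c\,|\mu_N(f)|\ge c\,T^{-\omega/2}\log(eT)^{-7/4}.$$

The distribution $D$ does not depend on $T$, as required. $\square$

### A.4 Proof of Theorem 6.3

We use the stability argument of Bousquet & Elisseeff (2002). Write $\mathbf F(x)=T^{-1/2}(F_t(x))_{t\le T}$, so that $\mathbb E_{\mathcal U}\|\mathbf F(x)\|^2=1$.

Let $\hat{\mathbf a}'$ be the minimizer after example $i$ is replaced by an independent example with instance $x'$. Adding the strong convexity inequalities of the two objectives gives

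$$\|\hat{\mathbf a}-\hat{\mathbf a}'\|_2\le\frac{\rho\,(\|\mathbf F(x_i)\|+\|\mathbf F(x')\|)}{2\lambda m}.$$

The expected generalization gap equals the expected change in the loss on example $i$ (Shalev-Shwartz & Ben-David, 2014, Theorem 13.2). It is therefore at most $\rho\,\mathbb E\big[\|\mathbf F(x_i)\|\,\|\hat{\mathbf a}-\hat{\mathbf a}'\|_2\big]\le\rho^2/(\lambda m)$.

Now fix $\alpha$ with $\|\alpha\|_{\mathcal H}\le B$. Since $s=s_*$, we have $q=r$ and $\|\Lambda\alpha\|_{\mathcal G_q}\le\theta B$. Lemma A.1 provides coefficients $\mathbf a$ that do not depend on $\mathcal S$. Comparing $\hat{\mathbf a}$ to $\mathbf a$ in the objective yields

$$\mathbb E\,\mathcal L_{\mathcal D}(\hat f)\le\mathcal L_{\mathcal D}(\Lambda\alpha)+C\rho\,\theta B\sqrt{\frac{\log(eT)}T}+\lambda\theta^2B^2+\frac{\rho^2}{\lambda m}.$$

Substituting the value of $\lambda$ gives the result. $\square$

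## B Calculus

This appendix proves Lemma A.4. Take $\operatorname{sn}$ of modulus $\beta=2q/(1+q^2)$, and define

$$\Phi_0(u)=(1+q^2)^{-1/2}\big(\operatorname{sn}u,\ \operatorname{sn}(\mathbf K-u)\big).$$

Let $u=x+iy$ with $0\le y\le\mathbf K'/2$. Put $X=\operatorname{sn}^2x$, $X'=\operatorname{sn}^2(\mathbf K-x)$, $S=-\operatorname{sn}^2(iy)$ and $P=\beta^2XX'$. By (J3), $X+X'=1+P$ and

$$(1+q^2)\|\Phi_0(u)\|^2=\frac{X+S}{1+\beta^2XS}+\frac{X'+S}{1+\beta^2X'S}=\frac{(1+P)(1+2S+\beta^2S^2)}{1+\beta^2S+\beta^2S(1+S)P}.$$

The last expression is nondecreasing in $P$, because $\beta S\le1$ by (J4).

We have $P<1$ and $1+P=X+X'\ge2\sqrt P/\beta$. Hence $P\le q^2$, with equality at $x=\mathbf K/2$, where $X=X'=(1+q^2)/2$. The maximum of $\|\Phi_0\|^2$ on the horizontal line is therefore attained at $x=\mathbf K/2$, and equals

$$M_0(y)=\frac{1+q^2+2S}{\Delta},\qquad\Delta:=1+q^2+2q^2S.$$

By (J4), $M_0$ increases from $1$ at $y=0$ to $1/q$ at $y=\mathbf K'/2$. Direct calculation gives

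$$M_0^2-1=\frac{4(1-q^4)S(1+S)}{\Delta^2},\qquad1-q^4M_0^2=\frac{(1-q^4)(1+q^2)^2(1+\beta^2S)}{\Delta^2},\qquad\frac{dM_0}{dS}=\frac{2(1-q^4)}{\Delta^2}.$$

Combining these with the differential equation in (J4), we obtain

$$\frac{dM_0}{dy}=\frac2{1+q^2}\sqrt{(M_0^2-1)(1-q^4M_0^2)}.$$

Thus $I(M_0(y))$ is proportional to $y$.

Finally, set $\Phi(\tau)=\Phi_0(\mathbf K/2+2\mathbf K\tau/\pi)$ and $Y=\pi\mathbf K'/(4\mathbf K)$. Property 1 follows from (J1). Property 2 follows from the calculation above and the symmetry $\Phi(\bar\tau)=\overline{\Phi(\tau)}$. $\square$
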